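# Composite Barzilai–Borwein step sizes at degenerate minimizers: instability of fixed positive weights and local convergence of adaptive weights in corank one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every weighted mean of the long and short Barzilai–Borwein (BB) step sizes converges on strictly convex quadratics. We show that at a degenerate minimizer the weights decide whether the method converges. We consider smooth functions and minimizers of finite order $2m$ at which the Hessian is singular but not zero. If the weight of the long step is bounded away from zero, every such minimizer is unstable. For an explicit nonconvex function of two variables, the long step and each fixed positive weight, used without safeguards, fail to converge to the unique minimizer for almost all initial data. In contrast, if the kernel of the Hessian is one-dimensional, the adaptive composite step of Li and Wan and the short step converge locally at the rate $O(k^{-1/(2m-2)})$. No line search is used, and a safeguard against small or negative short steps is added only for nonconvex functions. Under the same assumptions, a new rule that switches between the two BB steps reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ iterations. Both convergence results extend to larger kernels under a condition on the leading Taylor form, and some such condition is necessary.

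2020 *Mathematics subject classification*: primary 90C30; secondary 65K05, 37N40.

*Keywords and phrases*: nonlinear program, step size, singular Hessian, local convergence, instability.

## 1. Introduction

Gradient methods with two-point step sizes are widely used for large problems, because an iteration needs only one gradient and a few inner products. They are often applied to ill-posed problems, although their local theory assumes a positive-definite Hessian at the solution.

Consider the problem of minimizing a smooth function $f:R^n\to R$ by the iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g=\nabla f,\quad g_k=g(x_k). \tag{1.1}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The long and short step sizes of Barzilai and Borwein [2] are

$$\alpha_k^{\rm BB1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{\rm BB2}=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}.$$

Many later rules are weighted means

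$$\alpha_k=\mu_k\alpha_k^{\rm BB1}+(1-\mu_k)\alpha_k^{\rm BB2},\qquad 0\le\mu_k\le1; \tag{1.2}$$

see Dai et al. [6]. The ABB rule of Zhou et al. [15] takes the short step if $\alpha_k^{\rm BB2}/\alpha_k^{\rm BB1}<\kappa$, where $\kappa\in(0,1)$, and the long step otherwise. The NBB step [4] is the geometric mean $\|s_{k-1}\|/\|y_{k-1}\|$.

Li and Wan [10] choose the weight from the residuals of the two secant equations. Their weight simplifies to $\mu_k=\|y_{k-1}\|^2/(\|s_{k-1}\|^2+\|y_{k-1}\|^2)$, so their composite step is

$$\alpha_k^{\rm CBB}=\frac{\alpha_k^{\rm BB2}+1/\alpha_k^{\rm BB2}}{1+\|y_{k-1}\|^2/\|s_{k-1}\|^2}. \tag{1.3}$$

Their CABB rule is ABB with (1.3) in place of the long step. They compare adaptive and fixed weights numerically on ill-posed and on nonquadratic problems. Their convergence theorem holds for all weights alike, and so leaves open whether adaptivity has a provable benefit on such problems.

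Convergence of the classical steps on strictly convex quadratics is due to Raydan [12]. Local linear convergence at a nondegenerate minimizer was proved by Dai et al. [5], and Yang and Yuan [14] found its sharp rate. Burdakov et al. [3] constructed a cycle that lies at a positive distance from a nondegenerate minimizer. The methods in [11, 16] converge for general convex functions, but they damp the step, which may then leave the range (1.2). We know of no local convergence theory for the steps (1.2) on nonquadratic functions of several variables with a singular Hessian at the solution.

Fast convergence is nevertheless possible in that setting. Davis et al. [8] proved that gradient descent needs only $O(\log^2(1/\varepsilon))$ iterations under fourth-order growth; see also [7]. Their method takes constant steps towards a "ravine" and Polyak steps along it. The Polyak steps use function values and information on the minimal value.

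We obtain the following results for minimizers of finite order with a singular, nonzero Hessian. The *corank* is the dimension of its kernel.

1. In corank one, the CBB, CABB, ABB, NBB and BB2 methods converge from all nearby initial data (Theorem 3.4). For convex $f$ they are used unchanged. For nonconvex $f$ we add the safeguard (2.2).
2. In corank one, a new choice of weights $\mu_k\in\{0,1\}$, with the same lower bound on the step, needs $O(\log^2(1/\varepsilon))$ iterations locally (Theorem 3.6). Unlike [8], this covers every finite order and uses gradients only. On the other hand, [8] does not restrict the corank.
3. In every corank, the minimizer is unstable for BB1 and for all weights bounded away from zero (Theorem 4.1). This includes convex functions.
4. For an explicit nonconvex function of two variables, the unsafeguarded method with any fixed weight $\mu\in(0,1]$ converges to the minimizer only from a null set of initial data (Theorem 4.2).

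The first two results hold in higher corank under condition (2.1). Without an extra condition they fail in corank two, whatever the weights (Proposition 4.4).

Section 2 introduces the assumptions and the algorithm. Section 3 contains the convergence analysis, Section 4 the negative results and Section 5 the conclusions.

## 2. Admissible BB step sizes and algorithm

Let $f$ be $C^\infty$ near a local minimizer $x_*$. We place $x_*$ at the origin, except in Section 4.2. Assume that $H_*=\nabla^2f(0)$ is singular and nonzero. Let $L$ be its largest eigenvalue and $Q$ the orthogonal projector onto its kernel.

For small $x$, let $P(x)$ be the spectral projector of $\nabla^2f(x)$ for the eigenvalues that stay away from zero. It is smooth in $x$. Define the *valley*

$$\Gamma=\{x:P(x)g(x)=0\}.$$

This is the zero set of the map $x\mapsto P(0)P(x)g(x)\in\operatorname{range}H_*$, whose derivative at the origin is $H_*$. Hence $\Gamma$ is locally a smooth graph $\{u+\chi(u):u\in\ker H_*\}$, with $\chi(u)\in\operatorname{range}H_*$ and $\chi(u)=O(\|u\|^2)$. It plays the role of the ravine in [8].

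**Definition 2.1.** The minimizer has *finite order* if the Taylor series of $\varphi(u)=f(u+\chi(u))-f(0)$ is not zero. Its first nonzero term is then a nonnegative form $q$ of even degree $2m\ge4$, and we call $2m$ the *order*. The minimizer is *balanced* if, in addition, $q$ is positive definite and there is $\beta\in(0,2)$ such that

$$\|\nabla q(u)\|^2\|u-v\|^2\le\beta\,\big(u^T\nabla q(u)\big)\,(u-v)^T\big(\nabla q(u)-\nabla q(v)\big) \tag{2.1}$$

for all $u,v\in\ker H_*$.

The order is finite if $f-f(0)$ grows at least like a power of $\|x\|$. It is also finite if $f$ is analytic and the minimizer is isolated. Condition (2.1) says that a long BB step for $q$ alone always reduces the distance to the origin.

**Proposition 2.2.** *A minimizer of finite order is balanced if its corank is one. In any corank, it is balanced if $q$ is sufficiently close to a given positive multiple of $\|u\|^{2m}$.*

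*Proof.* Let $q=\|u\|^{2m}/(2m)$, $\|u\|=1$ and $\|v\|=r$. Since $\|u-v\|\le1+r$,

$$\frac{(u-v)^T(\nabla q(u)-\nabla q(v))}{\|u-v\|^2}=\frac{1+r^{2m-2}}2+\frac{(1-r^{2m-2})(1-r^2)}{2\|u-v\|^2}\ge\frac{1+r^{2m-1}}{1+r}.$$

The minimum of the right side over $r\ge0$ exceeds $1/2$, which gives (2.1). A perturbation of $q$ of size $\epsilon$ changes the left side by $O(\epsilon(1+r)^{2m-2})$, a relative change of $O(\epsilon)$. So (2.1) persists. In corank one, $q$ is always a positive multiple of $\|u\|^{2m}$. □

Fix $\alpha_{\min}\in(0,1/L)$ and $M\ge1$.

**Definition 2.3.** The step sizes in (1.1) are *admissible* if $\alpha_k\ge\alpha_{\min}$ for all $k\ge0$ and, for $k\ge1$, $s=s_{k-1}$ and $y=y_{k-1}$,

- **(A)** $s^Ty\le\alpha_k\|y\|^2$ and $\alpha_ks^Ty\le\|s\|^2$;
- **(B)** $\alpha_k\|y\|\le M\|s\|$ or $\|y\|\le\frac12\|g_{k-1}\|$.

When $s^Ty>0$, condition (A) is just (1.2). Condition (B) permits a step far above the geometric mean only if the gradient has just changed little.

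For nonconvex functions we use the safeguard

$$\alpha_k=\alpha_{\min}\quad\text{whenever}\quad s_{k-1}^Ty_{k-1}\le\alpha_{\min}\|y_{k-1}\|^2. \tag{2.2}$$

Our new rule takes the short step by default. It takes the long step when the resulting displacement exceeds a threshold, which doubles after each long step and otherwise decays slowly.

**Algorithm 1** Gradient method with adaptively switched BB step sizes

> **Step 0.** Choose $x_0$ and $\alpha_0\ge\alpha_{\min}$. Set $x_1=x_0-\alpha_0g_0$, $\nu_1=0$ and $k=1$.
>
> **Step 1.** If $g_k=0$, stop.
>
> **Step 2.** If
> $$s_{k-1}^Ty_{k-1}>0,\qquad\|y_{k-1}\|\le\tfrac12\|g_{k-1}\|,\qquad\alpha_k^{\rm BB1}\|g_k\|\ge2^{\nu_k-\sqrt k},$$
> set $\alpha_k=\alpha_k^{\rm BB1}$ and $\nu_{k+1}=\nu_k+1$. Call such an index $k$ *long*.
>
> **Step 3.** Otherwise set $\alpha_k=\alpha_k^{\rm BB2}$, subject to (2.2), and $\nu_{k+1}=\nu_k$.
>
> **Step 4.** Set $x_{k+1}=x_k-\alpha_kg_k$, increase $k$ by one and return to Step 1.

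**Proposition 2.4.** *Let $\alpha_0\ge\alpha_{\min}$. While the iterates are near $x_*$, the steps of Algorithm 1 are admissible. For a suitable $M$, so are the BB2, NBB, ABB, CABB and CBB steps with the safeguard (2.2).*

*Proof.* Near $x_*$ we have $\alpha_{\min}\|y\|\le\|s\|$. Hence a step given by (2.2) satisfies (A) and (B). All other steps are at least $\alpha_{\min}$ and satisfy (A).

A long step of Algorithm 1 satisfies the second alternative in (B). For the rest, note that $\alpha^{\rm BB2}\le\alpha^{\rm NBB}=\|s\|/\|y\|$ and $\alpha^{\rm CABB}\le\alpha^{\rm ABB}\le\kappa^{-1/2}\alpha^{\rm NBB}$. By (1.3), $\alpha^{\rm CBB}\le(1+\alpha_{\min}^{-2})\alpha^{\rm BB2}$. □

## 3. Convergence analysis

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants depend only on $f$, $\alpha_{\min}$ and $M$. In this section, $o(1)$ tends to zero with the radius of a ball about the origin containing the points concerned. A sequence that reaches a stationary point is continued as a constant.

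We use one known result [10, Corollary 3.9].

> **(Q)** On a strictly convex quadratic, iteration (1.1) converges to the minimizer for any $\alpha_0>0$ and any subsequent steps of the form (1.2).

For $x$ near the origin, let $p$ be the nearest point of $\Gamma$, and put $w=x-p$, $\gamma=g(p)$ and $u=Qp$. For a step from $x$ to $x_+=x+s$, put $y=g(x_+)-g(x)$ and

$$h=p_+-p,\quad z=w_+-w,\quad\eta=\|g(x)\|+\|g(x_+)\|,\quad\lambda=(\|p\|+\|p_+\|)^{2m-2}.$$

Thus $s=h+z$ is split into a motion along the valley and a motion across it.

**Lemma 3.1.** *Let $x_*$ have finite order, and let $s=-\alpha g(x)$ with $\alpha\ge\alpha_{\min}$. Write $H=\nabla^2f(p)$, $P=P(p)$ and $g=g(x)$. If $x$ and $x_+$ are near $x_*$, then $\eta\lesssim\|s\|$ and*

$$g=\gamma+Hw+O(\|w\|^2),\qquad\|Pg\|\asymp\|Hw\|\asymp\|w\|,\qquad\|g\|\asymp\|\gamma\|+\|w\|, \tag{3.1}$$

$$h=-\alpha\gamma+O(\|s\|^2),\qquad z=-\alpha Hw+O(\|s\|^2),\qquad z-Pz=O(\eta\|s\|), \tag{3.2}$$

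$$y=\gamma_+-\gamma+Hz+O(\eta\|s\|),\qquad\|\gamma_+-\gamma\|\lesssim\lambda\|h\|, \tag{3.3}$$

$$s^Ty=h^T(\gamma_+-\gamma)+(Pz)^TH(Pz)+O(\eta\|s\|^2). \tag{3.4}$$

*Moreover, $\gamma=\nabla q(u)+O(\|u\|^{2m})$ and*

$$h^T(\gamma_+-\gamma)=(u_+-u)^T(\nabla q(u_+)-\nabla q(u))+o(\lambda\|h\|^2). \tag{3.5}$$

*Proof.* The bound $\eta\lesssim\|s\|$ follows from $\alpha\ge\alpha_{\min}$.

Differentiate $P(\cdot)g(\cdot)=0$ along a unit tangent vector $e$ of $\Gamma$ at $p$. This gives $HPe=-(\partial_eP)\gamma$, so $Pe=O(\|\gamma\|)$. The tangent space and $\ker P$ have the same dimension. Hence the tangent projector is $T=I-P+O(\|\gamma\|)$, and $Tw=0$ gives

$$(I-P)w=O(\|\gamma\|\|w\|).$$

Together with $P\gamma=0$ and Taylor's formula, this proves (3.1) and $Tg=\gamma+O(\|g\|^2)$.

The nearest-point map has derivative $T+O(\|w\|)$ at $x$. Therefore $h=Ts+O(\|s\|^2)$, which gives the formulas for $h$ and $z=s-h$. Since $P(p_+)-P=O(\|s\|)$, the relations above, applied at $p$ and $p_+$, give $z-Pz=O(\eta\|s\|)$ and $P(\gamma_+-\gamma)=O(\eta\|s\|)$. Subtracting the two expansions (3.1) gives the formula for $y$.

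We also have $Ph=O(\|s\|^2)$, while $z$ and $\gamma_+-\gamma$ are $O(\eta)$. Splitting each inner product with $P$ and $I-P$ shows that $h^THz$ and $z^T(\gamma_+-\gamma)$ are $O(\eta\|s\|^2)$. This proves (3.4).

Finally, $\nabla\varphi(u)=(Q+D\chi(u)^T)\gamma$ and $P\gamma=0$ give $\gamma=\nabla\varphi(u)+O(\|u\|\|\gamma\|)$. So $\gamma-\nabla q(u)=O(\|u\|^{2m})$. This difference is smooth in $u$, so its derivative is $O(\|u\|^{2m-1})$. Since $h=u_+-u+o(\|h\|)$, the remaining assertions follow. □

For the rest of this section, $x_*$ is balanced. Then

$$\|\gamma\|\asymp\|p\|^{2m-1},\qquad p^T\gamma\asymp\|p\|^{2m},\qquad h^T(\gamma_+-\gamma)\asymp\lambda\|h\|^2.$$

For the last relation, apply (2.1) with its arguments in both orders and use (3.5). In particular, $x_*$ is an isolated stationary point, and (3.4) gives

$$s^Ty\asymp\lambda\|s\|^2+\|z\|^2\qquad\text{if }\eta=o(\lambda). \tag{3.6}$$

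Put $\tau_k=\alpha_k\|\gamma_k\|$. By (3.2), this is approximately the distance travelled along the valley. We first show that admissible steps do not overshoot in that direction.

**Lemma 3.2.** *There is $c>0$ with the following property. If the steps are admissible and $x_{k-1},x_k$ are near $x_*$, then $\tau_k\le2\|p_k\|$ and $\|p_k-\alpha_k\gamma_k\|\le\|p_k\|-c\tau_k$.*

*Proof.* Let $\beta'=1+\beta/2<2$. By expanding $\|p_k-\alpha_k\gamma_k\|^2$, we see that it suffices to prove

$$\alpha_k\|\gamma_k\|^2\le\beta'p_k^T\gamma_k.$$

We may assume that $\alpha_k\|\gamma_k\|^2>p_k^T\gamma_k$. In the notation for the step from $x_{k-1}$ to $x_k$, this gives $1/\alpha_k\lesssim\lambda$.

By (A), $s^Ty\le o(\|s\|^2)$. Since $s^Ty=s^TH_*s+o(\|s\|^2)$, the vector $g_{k-1}$ makes an angle $o(1)$ with $\ker H_*$. By (3.1), $\|w_{k-1}\|=o(\|g_{k-1}\|)$. Thus $\|g_{k-1}\|\lesssim\|\gamma_{k-1}\|=o(\lambda)$, and $z=o(\|s\|)$ by (3.2).

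Condition (B) gives $\|y\|\lesssim\lambda\|s\|+\|g_{k-1}\|$, so $\eta=o(\lambda)$. By (3.4), $s^Ty\ge(1-o(1))h^T(\gamma_k-\gamma_{k-1})$. Now (A), (3.5) and (2.1) yield

$$\alpha_k\le\frac{(1+o(1))\|h\|^2}{h^T(\gamma_k-\gamma_{k-1})}\le(\beta+o(1))\frac{p_k^T\gamma_k}{\|\gamma_k\|^2}.\qquad\square$$

Next we show that the motion along the valley controls the whole motion. The comparison with a fixed quadratic is in the spirit of [5, 14], but here the step sizes have no upper bound.

**Lemma 3.3.** *Let the steps be admissible. If $x_{k-1}$ and $x_k$ are near $x_*$, then*

$$\|s_k\|\lesssim\|s_{k-1}\|+\tau_k. \tag{3.7}$$

*If $x_0,\dots,x_{k+1}$ are near $x_*$, then, with a constant independent of $k$,*

$$\sum_{j=0}^k\|s_j\|\lesssim\|s_0\|+\sum_{j=1}^k\tau_j. \tag{3.8}$$

*Proof.* By (3.1),

$$\|Qs_k\|\le\tau_k+o(\|s_k\|). \tag{3.9}$$

Suppose first that $\alpha_k\|y_{k-1}\|\lesssim\|s_{k-1}\|$. Let $\bar H$ be the average Hessian on the segment from $x_{k-1}$ to $x_k$. Then $y_{k-1}=\bar Hs_{k-1}$ and

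$$\bar Hs_k=\alpha_k(\alpha_{k-1}^{-1}I-\bar H)y_{k-1}=O(\|s_{k-1}\|).$$

Since $\bar H=H_*+o(1)$ and $\|s_k\|\lesssim\|H_*s_k\|+\|Qs_k\|$, we obtain (3.7).

By (B), it remains to treat $\|y_{k-1}\|\le\frac12\|g_{k-1}\|$. If $\|Qg_{k-1}\|\ge\frac34\|g_{k-1}\|$, then $\|Qg_k\|\ge\frac16\|g_k\|$, and (3.9) gives (3.7). Otherwise $s_{k-1}^Ty_{k-1}\gtrsim\|s_{k-1}\|^2$. Then $\alpha_k\lesssim1$ by (A), and the first case applies.

We claim that there is an integer $K$ such that, in a small enough ball,

$$\sum_{j=i}^{i+K}\tau_j\le\frac{\|s_i\|}K\quad\Longrightarrow\quad\|s_j\|\le\tfrac12\|s_i\|\ \text{ for some }j\in(i,i+K]. \tag{3.10}$$

If not, take counterexamples with $K\to\infty$ in balls of radius $1/K$. By (3.7), a diagonal subsequence has limits $\hat s_j=\lim s_{i+j}/\|s_i\|$ for all $j\ge0$. They satisfy $\|\hat s_j\|\ge1/2$ and, by (3.9), $Q\hat s_j=0$. The rescaled gradient differences tend to $H_*\hat s_j$.

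By (A), we may also assume that $\alpha_{i+j}\to\hat\alpha_j$ for $j\ge1$, where $\hat\alpha_j$ lies between the two BB steps of the pair $(\hat s_{j-1},H_*\hat s_{j-1})$. The vectors $-\hat s_j/\hat\alpha_j$ are then the gradients of an iteration (1.2) for the quadratic $\frac12x^TH_*x$ on $\operatorname{range}H_*$. They do not tend to zero, which contradicts (Q). This proves (3.10).

Set $i_0=0$, and define $i_{l+1}$ as long as $i_l+K\le k$. If the hypothesis of (3.10) holds at $i_l$, take the index it supplies. Otherwise take $i_{l+1}=i_l+1$ and use (3.7). In both cases

$$\|s_{i_{l+1}}\|\le\tfrac12\|s_{i_l}\|+C\sum_{j=i_l}^{i_l+K}\tau_j.$$

Each $\tau_j$ occurs in at most $K+1$ of these sums, and $\tau_0\lesssim\|s_0\|$. Hence $\sum_l\|s_{i_l}\|$ satisfies the bound (3.8). Every other index follows some $i_l$ by at most $K$, so (3.7) completes the proof. □

**Theorem 3.4.** *Let $x_*$ be a balanced minimizer of order $2m$, for example a minimizer of finite order and corank one. There are $\delta,C>0$ such that every sequence with admissible steps and $\|x_0-x_*\|+\|x_1-x_*\|\le\delta$ satisfies*

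$$\sum_{k\ge0}\|s_k\|\le C(\|x_0-x_*\|+\|x_1-x_*\|),\qquad\|x_k-x_*\|\le Ck^{-1/(2m-2)}.$$

*This applies to the BB2, NBB, ABB, CABB and CBB methods with the safeguard (2.2) and $\alpha_0\ge\alpha_{\min}$. If $f$ is convex near $x_*$, the safeguard is never activated.*

*Proof.* Suppose that $x_0,\dots,x_{k+1}$ lie in a ball of small radius $r$. Lemma 3.2 and (3.2) give

$$\|p_{j+1}\|\le\|p_j\|-c\tau_j+C\|s_j\|^2,\qquad1\le j\le k.$$

Hence $\sum_{j=1}^k\tau_j\lesssim\|p_1\|+r\sum_{j=1}^k\|s_j\|$. Insert this in (3.8). For small $r$ the last sum is absorbed, and

$$\sum_{j=0}^k\|s_j\|\lesssim\|x_0\|+\|x_1\|. \tag{3.11}$$

By (3.7) and $\tau_k\le2\|p_k\|$, there is $r_1\in(0,r)$ such that $\|x_{k-1}\|,\|x_k\|\le r_1$ implies $\|x_{k+1}\|\le r$. For small $\delta$, (3.11) improves this to $\|x_{k+1}\|\le r_1$. By induction, (3.11) holds for all $k$. Thus $x_k$ converges and $g_k\to0$, so the limit is $x_*$.

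For the rate we use the remaining length $\ell_k=\sum_{j\ge k}\|s_j\|\ge\|x_k\|$, as in [1]. Applying (3.11) from index $k$ and using $\|w_k\|\lesssim\|s_k\|$ gives

$$\ell_k\lesssim\|p_k\|+\|s_k\|\lesssim\|s_k\|^{1/(2m-1)}. \tag{3.12}$$

Hence $\ell_{k+1}\le\ell_k-c\ell_k^{2m-1}$ for some $c>0$. So $\ell_k^{-(2m-2)}$ increases by at least a constant at each step, which is the stated rate.

If $f$ is convex, then $s^Ty\ge\|y\|^2/(L+o(1))$, so (2.2) can act only when $y=0$. In that case $g_{k-1}$ makes an angle $o(1)$ with $\ker H_*$, and $\eta=2\|g_{k-1}\|=o(\lambda)$. This contradicts (3.6). □

We now turn to Algorithm 1. The next lemma shows that when the short steps stall, they soon make a useful long step available.

**Lemma 3.5.** *Let $x_*$ be balanced and $\delta$ small. There are $c_0\in(0,1/2)$ and $c_1,C_1>0$ for which Algorithm 1 has the following property. Suppose that $\ell=\ell_k>0$, $W\ge C_1\log_2(1/\ell)$ and $\ell_{k+W}\ge(1-c_0)\ell$, and that no index in $(k,k+W]$ is long. Then some $j\in(k,k+W]$ passes the first two tests of Step 2 and satisfies $\alpha_j^{\rm BB1}\|g_j\|\ge c_1\ell$.*

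*Proof.* Put $\Lambda=\ell^{2m-2}$. The steps in the window have total length at most $c_0\ell$. For small $c_0$, (3.12) shows that throughout the window

$$\|p_j\|\asymp\ell,\qquad\lambda_j\asymp\Lambda,\qquad\|\gamma_j\|\asymp\Lambda\ell,\qquad\|\gamma_{j+1}-\gamma_j\|\lesssim c_0\Lambda\ell.$$

For $B\ge1$, call $j\in[k,k+W)$ *$B$-good* if

$$\|y_j\|\le\tfrac12\|g_j\|,\qquad\|w_j\|\le\Lambda\ell,\qquad\|z_j\|^2\le B\Lambda\|s_j\|^2.$$

For such $j$ we have $\eta_j=o(\Lambda)$. By (3.6), $0<s_j^Ty_j\lesssim B\Lambda\|s_j\|^2$, so $\alpha_{j+1}^{\rm BB1}\|g_{j+1}\|\gtrsim\ell/B$. It therefore suffices to find a $B$-good index for a constant $B$.

*Part (a): either $k$ is $1$-good, or one of $\alpha_{k+1},\alpha_{k+2}$ is at most a constant $C_0$.*

If $\|w_j\|\gtrsim\Lambda\ell$, then $\|P(p_j)g_j\|\gtrsim\|g_j\|$. So $s_j^Ty_j\gtrsim\|s_j\|^2$ and $\alpha_{j+1}\lesssim1$. This settles the case where the second condition fails at $k$.

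If the first condition fails, then $\eta_k\lesssim\|y_k\|$. For small $c_0$, (3.3) gives $\|z_k\|\gtrsim\|y_k\|\gtrsim\Lambda\ell$. The preceding observation then applies to $j=k$ or $j=k+1$.

If only the third condition fails, then (3.2), (3.3) and (3.6) give $\|y_k\|\asymp\|z_k\|$ and $s_k^Ty_k\asymp\|z_k\|^2$. So the short step $\alpha_{k+1}$ is bounded.

We take $C_0$ larger than the reciprocal of every positive eigenvalue of $H_*$.

*Part (b): bounded steps lead to a good index.*

Let $\alpha_j\le C_0$, and let $R$ be a large constant. If $\|w_j\|\le R\Lambda^{3/2}\ell$, then $\|s_j\|\asymp\|g_j\|\asymp\Lambda\ell$. By (3.2) and (3.3), $\|z_j\|\lesssim R\sqrt\Lambda\|s_j\|$ and $y_j=o(\|g_j\|)$. So $j$ is $CR^2$-good.

Suppose instead that

$$\|w_j\|>R\Lambda^{3/2}\ell. \tag{3.13}$$

Since $\|s_j\|\lesssim\|w_j\|+\Lambda\ell$, we have

$$\|s_j\|^2+\Lambda\|s_j\|=o(\|w_j\|),\qquad\|s_j\|^3+\Lambda\|s_j\|^2\lesssim(R^{-2}+o(1))\|w_j\|^2.$$

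Also $Qw_j=o(\|w_j\|)$, because $w_j$ is normal to $\Gamma$. Lemma 3.1 now gives

$$w_{j+1}=(I-\alpha_jH_*)w_j+o(\|w_j\|),\qquad\alpha_{j+1}^{\rm BB2}=\frac{w_j^TH_*^3w_j}{w_j^TH_*^4w_j}+O(R^{-2})+o(1).$$

For large $R$ and small $\delta$, this short step lies in $(\alpha_{\min},C_0)$. It therefore equals $\alpha_{j+1}$, and the argument can be repeated at $j+1$.

Without the error terms, these formulas are the BB2 method for $\frac12w^TH_*w$ on $\operatorname{range}H_*$. Hence there are $R$, $K$ and $\delta$ such that, in any run of $K$ indices satisfying (3.13), $\|w_j\|$ falls to half its initial value. Otherwise we could normalize counterexamples by that initial value, let $R,K\to\infty$ and $\delta\to0$, and contradict (Q).

Initially $\|w_j\|\le1$, and the right side of (3.13) is at least $\ell^{3m-2}$. So (3.13) fails after $O(\log(1/\ell))$ steps, and that index is good. □

**Theorem 3.6.** *Let $x_*$ be balanced, for example of finite order and corank one, and let $0<\alpha_{\min}<1/L$. There are $\delta,C>0$ such that Algorithm 1, started with $\|x_0-x_*\|+\|x_1-x_*\|\le\delta$, satisfies*

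$$\|x_k-x_*\|\le\varepsilon\qquad\text{for all }\varepsilon\in(0,\tfrac12]\text{ and }k\ge C\log^2(1/\varepsilon).$$

*Proof.* Theorem 3.4 applies, and we may assume that $\ell_0\le1/2$. Suppose that $\ell_N>\varepsilon$, and put $E=\log_2(1/\varepsilon)$. We show that $N\lesssim E^2$.

A long index $k$ satisfies $2^{\nu_k-\sqrt k}\le\|s_k\|\le1$. So at most $\sqrt N+1$ indices up to $N$ are long.

Put

$$Z_k=\nu_k-\sqrt k-\log_2\ell_k,\qquad e_k=\log_2(\ell_k/\ell_{k+1}),\qquad a=\log_2c_1-3.$$

The threshold in Step 2 equals $2^{Z_k}\ell_k$. Hence a long index with $Z_k>a-1$ has $\|s_k\|\gtrsim\ell_k$, and so $e_k\gtrsim1$. It follows that $Y_k=\max\{Z_k-a,0\}$ satisfies

$$Y_{k+1}\le Y_k+Ce_k-(\sqrt{k+1}-\sqrt k)\,\mathbf 1_{\{Z_k\ge a+1\}}.$$

Since $Y_1\lesssim E$ and $\sum_{k<N}e_k\le E$, summation gives

$$\#\{k<N:Z_k\ge a+1\}\lesssim E\sqrt N. \tag{3.14}$$

Cut $[1,N]$ into consecutive windows $[k,k+W]$ with $W=\lceil C_1E\rceil$, and a shorter remainder. Only $O(\sqrt N)$ windows contain a long index. In at most $\sqrt N$ windows does $\sqrt k$ increase by more than one. Only $O(E)$ windows have $\ell_{k+W}<(1-c_0)\ell_k$.

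In any other window, Lemma 3.5 gives an index $j$ that fails only the third test of Step 2, and thus $Z_j>\log_2c_1$. Within that window $Z$ varies by at most two, so $Z\ge a+1$ throughout. By (3.14), there are $O(\sqrt N)$ such windows.

Altogether $N/E\lesssim\sqrt N+E$, which implies $N\lesssim E^2$. □

## 4. Ill-posed problems on which BB step sizes fail

### 4.1. Instability of weights bounded away from zero

**Theorem 4.1.** *Let $x_*$ be a minimizer of finite order with a singular, nonzero Hessian of any corank. Fix $\mu\in(0,1]$ and $\alpha_0\in[\alpha_{\min},1/L)$. There is $r>0$ such that every neighbourhood of $x_*$ contains a nonempty open set of points $x_0$ for which iteration (1.2) gives*

$$\|x_3-x_*\|\ge r\qquad\text{for all }\mu_1,\mu_2\in[\mu,1].$$

*This holds with or without the safeguard (2.2).*

*Proof.* Choose $e\in\ker H_*$ with $\nabla q(e)\ne0$. Let $p_0\in\Gamma$ have $Qp_0/\epsilon$ close to $e$, so that $\|\gamma_0\|\asymp\epsilon^{2m-1}$. Let $B$ be large and define $\zeta$ by $\zeta^3=B\|\gamma_0\|$. Take $x_0=p_0+w_0$, where $w_0$ is normal to $\Gamma$ and

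$$\zeta\|\gamma_0\|<\|w_0\|<2\zeta\|\gamma_0\|.$$

These points form an open set. We fix $B$ and let $\epsilon\to0$. The implied constants may depend on $\mu$ and $\alpha_0$, but not on $B$. As long as $p_j=O(\epsilon)$, the inequality $m\ge2$ gives

$$\lambda\lesssim\epsilon^{2m-2}\lesssim\|\gamma_0\|^{2/3}=B^{-2/3}\zeta^2.$$

In the first step, $\|s_0\|\asymp\eta_0\asymp\zeta^3/B$. By Lemma 3.1, $\|z_0\|\asymp\zeta\|s_0\|$, $\|w_1\|\asymp\zeta\|\gamma_0\|$ and $\|\gamma_1\|\asymp\|\gamma_0\|$. For large $B$ the middle term of (3.4) dominates. So $s_0^Ty_0\asymp\zeta^2\|s_0\|^2$ and $\alpha_1\asymp\zeta^{-2}$.

In the second step, $\|s_1\|\asymp\zeta/B\lesssim\epsilon$. We have $\alpha_1\|w_1\|\asymp\zeta\|s_1\|$, whereas $\|s_1\|^2\asymp\zeta\|s_1\|/B$. By (3.2), $\|z_1\|\asymp\zeta\|s_1\|\asymp\zeta^2/B$, and so $\|g_2\|\asymp\eta_1\asymp\zeta^2/B$. The middle term of (3.4) dominates again, and $\alpha_2\asymp\zeta^{-2}$.

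Thus $\|s_2\|=\alpha_2\|g_2\|\asymp1/B$, while $x_2\to x_*$. In both steps, (3.3) and (3.4) give $\alpha^{\rm BB2}\ge1/L-O(B^{-2/3})-o(1)$. So (2.2) is inactive for large $B$. □

### 4.2. Failure for almost all initial data

An iterate that is thrown away could still return and converge. We now exclude this in an example. In polar coordinates on $R^2\setminus\{0\}$, let

$$f(x)=\tfrac12(r-1)^2+(1-\cos\theta)^4. \tag{4.1}$$

This is an eighth-order variant of a circular ravine in [8, Section 3.1]. The function is analytic, and its unique minimizer $x_*=(1,0)$ has corank one. Hence Theorems 3.4 and 3.6 apply to it.

**Theorem 4.2.** *Fix $\mu\in(0,1]$ and apply (1.1)–(1.2) to (4.1), with $\mu_k\equiv\mu$ and no safeguard. For Lebesgue-almost every $(x_0,\alpha_0)$, the iteration is defined for all $k$ and does not converge to $x_*$. In particular, this holds for the BB1 method.*

*Proof.* We show that a convergent orbit must follow one of two patterns, and that each pattern occurs only on a null set. Here $o(1)$ and $\sim$ refer to $k\to\infty$, and constants may depend on the orbit.

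*Part (a): formulas along a convergent orbit.*

Suppose that $x_k\to x_*$ and $\theta_k\ne0$ for all large $k$. Put $w=r-1$ and $\psi(\theta)=4(1-\cos\theta)^3\sin\theta\sim\theta^7/2$. In the polar frame, $g=we_r+(\psi/r)e_\theta$. For one step, put

$$h=\theta_+-\theta,\quad z=w_+-w,\quad\xi=z/h,\quad t=w/\psi,\quad\sigma=(\psi_+-\psi)/h.$$

Then $\sigma\asymp(|\theta|+|\theta_+|)^6$. The iteration reads $r_+\cos h-r=-\alpha w$ and $r_+\sin h=-\alpha\psi/r$. Hence

$$h\sim-\alpha\psi,\qquad w_+=(1-\alpha)w+(\tfrac12+o(1))h^2,\qquad\xi=(1+o(1))t+(\tfrac12+o(1))h. \tag{4.2}$$

With $D=(r/r_+)\psi_+-(r_+/r)\psi$, direct calculation gives

$$s^Ty=z^2+(1-\cos h)(rw_++r_+w)+D\sin h=z^2+(1+o(1))\sigma h^2+O(\eta\|s\|^2),$$

and $y=ze_r+\sigma he_\theta+O(\eta\|s\|)$.

The two BB steps have the same sign, so $|\alpha_+|\ge\mu\|s\|^2/|s^Ty|\gtrsim1$. Since the next displacement tends to zero, $\|g_+\|\|s\|^2=o(|s^Ty|)$. The same estimate holds for $g$ along any subsequence on which $|s^Ty|\gtrsim\|s\|^2$. If instead $s^Ty=o(\|s\|^2)$, then $g$ is asymptotically parallel to $e_\theta$, so $\|g\|\lesssim|\psi|=o(\sigma)$ and $\|s\|\sim|h|$. The error terms are therefore negligible:

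$$s^Ty\sim h^2(\sigma+\xi^2),\qquad\|y\|^2\sim h^2(\sigma^2+\xi^2).$$

In particular, the step sizes are eventually positive.

We need more precision for steps near one. Since $g=x-e_r+(\psi/r)e_\theta$ and $|\psi|\lesssim|h|$, the vector $v=s-y$ satisfies $\|v\|^2\sim h^2$. Also $D=o(h)$, so

$$s^Tv=(r+r_+)(1-\cos h)-D\sin h\sim h^2.$$

Consequently,

$$\alpha_+^{\rm BB1}-1=\frac{s^Tv}{s^Ty}\sim\frac1{\sigma+\xi^2},\qquad\alpha_+^{\rm BB2}-1=\frac{s^Tv-\|v\|^2}{\|y\|^2}=\frac{o(1)}{\sigma^2+\xi^2}.$$

Thus $\alpha_+\sigma\le1+o(1)$ always. Along any subsequence,

$$\alpha_+-1\sim\frac\mu{\xi^2}\ \text{ if }\frac{\xi^2}\sigma\to\infty,\qquad\alpha_+\asymp\frac1\sigma\ \text{ if }\xi^2\lesssim\sigma,\qquad\alpha_+\sim\frac1\sigma\ \text{ if }\xi=o(\sigma). \tag{4.3}$$

Let $S(\rho)=1+\rho+\dots+\rho^6$ and $\rho_k=\theta_{k-1}/\theta_k$. The bound on $\alpha_+\sigma$ gives

$$1>\theta_{k+1}/\theta_k\ge1-(1+o(1))/S(\rho_k).$$

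Since $\min S>1/2$, eventually $|\rho_k|>1$. Then $S(\rho_k)\ge1$, so $\theta_{k+1}/\theta_k\ge-o(1)$. It follows that eventually $\rho_k>1$ or $\rho_k<-2$, and in both cases $S(\rho_k)\ge7$. Hence $3/4\le\theta_{k+1}/\theta_k<1$ for large $k$. By symmetry, we assume that $\theta_k>0$.

*Part (b): a large step forces all later steps to be large.*

Call a subsequence *large* if $\alpha_k\gtrsim\theta_k^{-6}$ along it. We claim that $\xi_k=O(\theta_k^3)$ along every large subsequence.

Otherwise we may assume that $|\xi_k|/\theta^3\to\infty$, where $\theta=\theta_k$. We have $|h_k|\asymp\theta$, and (4.2) gives $|w_k|\lesssim(|\xi_k|+\theta)\theta^7$. So $|w_{k+1}|\asymp|\xi_k|\theta$, and $\alpha_{k+1}-1\asymp\xi_k^{-2}$. Both $w_{k+1}$ and $\alpha_{k+1}w_{k+1}$ tend to zero, so

$$\theta/|\xi_k|\to0,\qquad\theta|\xi_k|\to0. \tag{4.4}$$

Then $h_{k+1}=O(\theta^5)$ and $|w_{k+2}|\asymp\theta/|\xi_k|$. Both $|w_{k+1}|$ and $|w_{k+2}|$ exceed $\theta^2$, so $|\xi_{k+1}|,|\xi_{k+2}|\gtrsim\theta^{-5}$. By (4.3), $\alpha_{k+2}$ and $\alpha_{k+3}$ are $1+O(\theta^{10})$. By (4.2),

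$$w_{k+3}=O(\theta^{10}),\qquad\xi_{k+3}=O(\theta^3),\qquad w_{k+4}=O(\theta^{14}).$$

Hence the indices $k+4$ form a large subsequence with $|\xi_{k+4}|\asymp|h_{k+4}|\asymp\theta$. The derivation of (4.4) applies to this subsequence too, and gives a contradiction. The claim is proved.

By the claim and (4.3), the successors of a large subsequence again form a large subsequence. So (4.2) gives $t_k,t_{k+1}=O(\theta_k)$. Thus $z_k=O(\theta_k^8)$, $\xi_k=o(\sigma_k)$ and $\alpha_{k+1}\sigma_k\to1$.

Suppose that $\alpha_k\theta_k^6\not\to0$. The set $\{k:\alpha_k\sigma_{k-1}\ge1/2\}$ is then infinite, and it contains the successor of each sufficiently late member. We obtain the first pattern:

$$t_k\to0,\qquad b_k:=\alpha_k\psi_k/\theta_k\in[b_*,\tfrac12]\ \text{ for all large }k, \tag{I}$$

where $b_*>0$ is an absolute constant.

*Part (c): orbits without large steps.*

Suppose that $\alpha_k\theta_k^6\to0$. Then $\xi_k^2/\sigma_k\to\infty$, $\alpha_{k+1}-1\sim\mu/\xi_k^2$ and $\psi_{k+1}\sim\psi_k$.

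If $|\xi_k|\lesssim|h_k|$ along a subsequence, then $|w_k|\lesssim|h_k|\theta_k^7=o(|\xi_kh_k|)$. This gives $|w_{k+1}|\gtrsim\xi_k^2$ and $\alpha_{k+1}|w_{k+1}|\gtrsim1$, which is impossible. Therefore $h_k=o(\xi_k)$ and $\xi_k\sim t_k$. Moreover,

$$h_k^2/\psi_k\lesssim(\alpha_k-1)|h_k|+\psi_k=o\big((\alpha_k-1)|t_k|+|t_{k+1}|\big).$$

Dividing the formula for $w_+$ in (4.2) by $\psi_k$ now gives $t_{k+1}\sim-\mu t_k/t_{k-1}^2$. So $a_k=\log(|t_k|/\sqrt\mu)$ satisfies a perturbation of the classical recurrence of [2]:

$$a_{k+1}=a_k-2a_{k-1}+o(1).$$

In a suitable norm, the unperturbed recurrence multiplies the length of $(a_k,a_{k-1})$ by $\sqrt2$. Hence this vector either tends to zero or grows exponentially. But $\theta_k^3\lesssim|t_k|\lesssim\theta_k^{-7}$ and $\theta_k\gtrsim(3/4)^k$, so $a_k=O(k)$. We obtain the second pattern:

$$t_k^2\to\mu,\qquad t_{k+1}/t_k\to-1,\qquad\alpha_k\to2. \tag{II}$$

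*Part (d): orbits of type (II) enter a null set.*

Use the coordinates $(\theta,t,\alpha)$. The vector $s/\psi=-\alpha(te_r+e_\theta/r)$ is analytic in them. So are $y/\psi$, $h/\psi$, $z/\psi$ and $\psi_+/\psi$. Thus the iteration map extends analytically across $\theta=0$ near $(0,\pm\sqrt\mu,2)$, with

$$(0,t,\alpha)\mapsto(0,(1-\alpha)t,1+\mu/t^2).$$

In the variables $a=\log(|t|/\sqrt\mu)$ and $c=\log(\alpha-1)$, this is $(a,c)\mapsto(a+c,-2a)$.

The second iterate therefore fixes $(0,\sqrt\mu,2)$, with one eigenvalue equal to $1$ and two of modulus $2$. By the centre-stable manifold theorem [13, Theorem III.7], the points whose forward orbits stay near this fixed point lie on a $C^1$ curve. That curve is a null set.

*Part (e): orbits of type (I) enter a null set.*

Use the coordinates $(\theta,b,t)$, and regard $t_+$ as a fourth variable. We work near the segment $\Sigma=\{\theta=t=t_+=0,\ b_*\le b\le1/2\}$.

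From $s=-b\theta(te_r+e_\theta/r)$, we get $\theta_+=(1-b)\theta+\theta^2A_1$ and $z=-bt\theta+\theta^2A_2$, with $A_1,A_2$ analytic in $(\theta,b,t)$. Comparing this with $z=t_+\psi_+-t\psi$ gives

$$t=\theta A_3(\theta,b,t,t_+)$$

with $A_3$ analytic.

The vectors $s/\theta$ and

$$y/\psi=(\psi_+/\psi)(t_+e_r^++e_\theta^+/r_+)-(te_r+e_\theta/r)$$

are analytic in the four variables. On $\Sigma$ they equal $-be_\theta$ and $((1-b)^7-1)e_\theta$. Hence $b_+=A_4(\theta,b,t,t_+)$ with $A_4$ analytic. On $\Sigma$, varying $t_+$ moves $y/\psi$ orthogonally to both vectors, so $\partial A_4/\partial t_+=0$ there.

Consider two orbits that remain in a small convex neighbourhood of $\Sigma$. Let $T_k$ be the distance between their $t$ coordinates, and $U_k$ the distance between their $(\theta,b)$ coordinates. The mean value theorem gives

$$T_k\le CU_k+\epsilon T_{k+1},\qquad U_{k+1}\le C(U_k+T_k)+\epsilon T_{k+1}.$$

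Here $C$ is fixed, and $\epsilon$ tends to zero as the neighbourhood shrinks. For small $\epsilon$, the inequality $2CU_k\le T_k$ implies both $T_{k+1}\ge T_k/(2\epsilon)$ and $2CU_{k+1}\le T_{k+1}$.

Since $T_k$ is bounded, two such orbits with the same initial $(\theta,b)$ have the same initial $t$. By Fubini's theorem, their initial states form a null set.

*Part (f): conclusion.*

We pull these null sets back, as in [9]. The set of $(x,\alpha)$ with $x\ne0$ and $x-\alpha g(x)\ne0$ is open and connected, because the second condition removes only curves. On this set, the iteration map and its Jacobian determinant are quotients of analytic functions. By Part (d), neither the denominators nor the determinant vanish identically.

Thus the map is a local diffeomorphism off a null set, and preimages of null sets are null. Almost every orbit therefore never breaks down, never meets $\theta=0$, and never enters the sets in Parts (d) and (e). By Parts (a)–(c), such an orbit does not converge to $x_*$. □

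### 4.3. Sharpness of the convergence theorem

The rate in Theorem 3.4 cannot be improved for the CBB step, even after discarding a null set of initial data. So Algorithm 1 can be exponentially faster than the CBB method.

**Proposition 4.3.** *Let $f(u,v)=u^{2m}/(2m)+Lv^2/2$, with $m\ge2$ and $1<L<\sqrt2$. There are open sets of data $(x_0,\alpha_0)$, with $x_0$ arbitrarily near the origin, on which the CBB method satisfies $\|x_k\|\asymp k^{-1/(2m-2)}$.*

*Proof.* Put $a=\log|Lv/u^{2m-1}|$ and $c=\log(\alpha L-1)$. By (1.3), up to errors $O(u^{2m-2})$,

$$a_+=a+c,\qquad c_+=2\log L-\log\big(1+(1+L^2)e^{2a}\big).$$

This map has a fixed point with $c=0$ and $(1+L^2)e^{2a}=L^2-1$. Its characteristic polynomial there is $X^2-X+2(1-L^{-2})$, whose roots lie inside the unit circle.

For small $u_0>0$, a small ball about the fixed point in a suitable norm is therefore invariant, while $u_k$ decreases. Hence $\alpha_k\asymp1$ and $v_k=O(u_k^{2m-1})$. The recurrence $u_{k+1}=u_k-\alpha_ku_k^{2m-1}$ gives the result. □

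Finally, in corank two no choice of weights gives local convergence at all minimizers of finite order.

**Proposition 4.4.** *There is a positive-definite form $q(u,v)$ of degree eight with the following property. For $f(u,v,w)=q(u,v)+w^2/2$, every neighbourhood of the origin contains a four-cycle common to all iterations (1.2).*

*Proof.* Let $a=\sqrt5-1$ and $b=\sqrt5+3$. As found in [3], the secant method cycles through $-b,-a,b,a$ for an odd function whose values at $a$ and $b$ are positive and have ratio $\varrho=(\sqrt5+1)/(\sqrt5+3)$. Put

$$R(X)=c+\int_{b^{-2}}^X(Y-b^{-2})(Y-a^{-2})^2\,dY,\qquad q(u,v)=u^8R(v^2/u^2).$$

Choose $c>0$ so that $R(a^{-2})/R(b^{-2})=\varrho(b/a)^7$. This is possible because the right side exceeds one. Since $R$ is a positive quartic, $q$ is a positive-definite form.

At the points $\epsilon(\pm a,1,0)$ and $\epsilon(\pm b,1,0)$, the derivative $R'(v^2/u^2)$ vanishes. The gradient there is $(8u^7R(v^2/u^2),0,0)$. Its first component is odd in $u$ and has the required ratio $\varrho$. Both BB steps then equal the secant step, so these four points form a cycle for every $\epsilon>0$. □

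## 5. Conclusions

At a degenerate minimizer of finite order with nonzero Hessian, the weights in a composite BB step matter for convergence itself. Weights bounded away from zero are always unstable, and fixed positive weights can fail for almost all initial data. The adaptive weight of Li and Wan keeps the step within a constant multiple of the geometric mean. Together with the safeguard (2.2) for nonconvex functions, this gives local convergence at balanced minimizers, including all those of corank one. The rate can be sublinear, whereas Algorithm 1 needs only $O(\log^2(1/\varepsilon))$ iterations at the same minimizers.

The convergence results are local, assume exact arithmetic and have nonexplicit constants. They do not cover convex minimizers of higher corank that violate (2.1), such as that of Powell's singular function. We do not know whether some choice of weights converges locally at all such minimizers.

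## References

[1] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features", *Math. Program.* **116** (2009) 5–16.

[2] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods", *IMA J. Numer. Anal.* **8** (1988) 141–148.

[3] O. Burdakov, Y. H. Dai and N. Huang, "Stabilized Barzilai–Borwein method", *J. Comput. Math.* **37** (2019) 916–936.

[4] Y. H. Dai, M. Al-Baali and X. Yang, "A positive Barzilai–Borwein-like stepsize and an extension for symmetric linear systems", in: *Numerical Analysis and Optimization* (Springer, Cham, 2015) 59–75.

[5] Y. H. Dai, W. W. Hager, K. Schittkowski and H. Zhang, "The cyclic Barzilai–Borwein method for unconstrained optimization", *IMA J. Numer. Anal.* **26** (2006) 604–627.

[6] Y. H. Dai, Y. Huang and X. W. Liu, "A family of spectral gradient methods for optimization", *Comput. Optim. Appl.* **74** (2019) 43–65.

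[7] D. Davis and D. Drusvyatskiy, "A short proof of near-linear convergence of adaptive gradient descent under fourth-order growth and convexity", arXiv:2604.13393.

[8] D. Davis, D. Drusvyatskiy and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth", arXiv:2409.19791.

[9] J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, "Gradient descent only converges to minimizers", *Proc. Mach. Learn. Res.* **49** (2016) 1246–1257.

[10] T. Li and Z. Wan, "New adaptive Barzilai–Borwein step size and its application in solving large-scale optimization problems", *ANZIAM J.* **61** (2019) 76–98.

[11] H. Ou and A. Themelis, "Safeguarding adaptive methods: global convergence of Barzilai–Borwein and other stepsize choices", arXiv:2404.09617.

[12] M. Raydan, "On the Barzilai and Borwein choice of steplength for the gradient method", *IMA J. Numer. Anal.* **13** (1993) 321–326.

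[13] M. Shub, *Global stability of dynamical systems* (Springer, New York, 1987).

[14] S. Yang and Y. X. Yuan, "The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces", arXiv:2608.07839.

[15] B. Zhou, L. Gao and Y. H. Dai, "Gradient methods with adaptive step-sizes", *Comput. Optim. Appl.* **35** (2006) 69–86.

[16] D. Zhou, S. Ma and J. Yang, "AdaBB: adaptive Barzilai–Borwein method for convex optimization", arXiv:2401.08024.
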